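# On Interpolation by Invex Functions with a Common Kernel

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $F=(f_0,\dots,f_m)'$ be a differentiable map of an open set $C\subset E^n$ into $E^{m+1}$, with Jacobian $DF$, and associate with it the program

$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m. \tag{1.1}$$

Hanson [1] showed that the Kuhn–Tucker conditions are sufficient in (1.1) as soon as one vector function $\eta$ satisfies

$$F(x)-F(u)\ge DF(u)\,\eta(x,u)\quad\text{for all }x,u\in C. \tag{1.2}$$

Following Craven [2], we then call $F$ *invex*, with kernel $\eta$.

Let $\Delta$ be the unit simplex in $E^{m+1}$, and for an $(m+1)\times n$ matrix $A$ put $\Lambda(A)=\{\lambda\in\Delta: A'\lambda=0\}$. The elements of $\Lambda(DF(u))$ are the *multipliers* at $u$. If there are none, or equivalently if $DF(u)v>0$ for some $v$, then $u$ is *noncritical*. Hanson pointed out that Gale's theorem of the alternative decides whether $\eta$ exists. The resulting test is

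$$\lambda'F(x)\ge\lambda'F(u)\quad\text{for all }x,u\in C\text{ and }\lambda\in\Lambda(DF(u)); \tag{1.3}$$

see also [3, 4].

This test can be run on a finite sample. We ask whether a sample that passes it must come from an invex program.

By *data* we mean distinct points $x_1,\dots,x_K\in E^n$, together with vectors $y_k$ and matrices $A_k$. An *interpolant* is an invex map with $F(x_k)=y_k$ and $DF(x_k)=A_k$ for all $k$. Its kernel is not prescribed. Write $\Lambda_k=\Lambda(A_k)$. If an interpolant exists, then for all $j,k$ and all $\lambda\in\Lambda_k$,

$$\lambda'y_j\ge\lambda'y_k, \tag{1.4}$$

$$\lambda'y_j=\lambda'y_k\ \Rightarrow\ \lambda\in\Lambda_j. \tag{1.5}$$

The first condition is Gale's test, and the second says that a minimizer of $\lambda'F$ is stationary. The data are *strict* if (1.4) is strict whenever $j\ne k$. In that case (1.5) is automatic.

It will be shown that, for $n\ge2$, these conditions characterize the data with a smooth interpolant on $E^n$ exactly when $m\le n$, that is, when there are no more constraints than variables. For $m>n$ some strict data have no $C^1$ interpolant on any connected open set. The test cannot easily be repaired. For $m>n\ge3$, checking subsets of bounded size does not suffice, and for $m=n+1$, with $n$ part of the input, the problem is NP-hard.

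Work on (1.2), including the recent constructions of Nishioka [5], takes the functions as given and looks for the kernel. We know of no earlier interpolation theorem for this class. The closest results concern convexity: Afriat's theorem [6], the interpolation inequalities of Taylor, Hendrickx and Glineur [7], and the extension theorem of Azagra and Mudarra [8], on whose equality condition (1.5) is modelled. For convex interpolation, conditions on pairs of points suffice, however many functions there are.

## 2. SUFFICIENCY

Call a matrix $A$ *spanning* if $0$ is interior to the convex hull of its rows. If $A$ is not spanning, then $Av\ge0$ for some $v\ne0$.

Let $\mathbf 1=(1,\dots,1)'$, and let $e_i$ denote the unit vectors. Fix a convex $C^\infty$ function $\theta$ that vanishes on $(-\infty,0]$ and has positive derivative on $(0,\infty)$.

Maps $F_k:W_k\to E^{m+1}$ are *compatible* if (1.3) holds on the disjoint union of their domains. This means that $\lambda'F_j(x)\ge\lambda'F_k(u)$ for all $j,k,x,u$ and every multiplier $\lambda$ of $F_k$ at $u$. The following lemma joins compatible maps together. It uses the device, familiar from the theory of open manifolds [9], of compressing the whole space into a neighborhood of a thin set.

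**LEMMA 2.1.** *Let $n\ge2$, and let $F_1,\dots,F_K$ be compatible $C^\infty$ maps on connected open sets $W_k\subset E^n$. Suppose that for each $k$:*

(i) *$F_k(w_k)=y_k$ and $DF_k(w_k)L_k=A_k$ for some $w_k\in W_k$ and some invertible $L_k$;*

(ii) *$F_k$ has a noncritical point, or is affine with a nonspanning Jacobian on some ball.*

*Then the data have a $C^\infty$ interpolant on $E^n$.*

*Proof.* We use the following standard fact.

(H) If $W\subset E^n$ is open and connected and $n\ge2$, there is a smooth embedding of $E^n$ in $W$ with prescribed distinct values and prescribed invertible derivatives at finitely many points, provided the determinants have the same sign.

To see this, embed $E^n$ as a small ball with the required orientation. Move the points one at a time by the homogeneity lemma [10]. Then correct the derivatives by flows of cut-off linear vector fields.

Let $\Omega$ be the sum of the open positive orthant and the convex hull of all values of the $F_k$. It is open and convex. Call a smooth map $G$ *admissible* if at each point $x$ of its domain one of the following holds:

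* $x$ is noncritical and $G(x)\in\overline\Omega$;
* $G(x)=F_k(u)$ and $DG(x)=DF_k(u)L$ for some $k,u$ and some invertible $L$.

By compatibility, a multiplier of $F_k$ at $u$ attains its minimum over $\overline\Omega$ at $F_k(u)$. Hence admissible maps satisfy (1.3). Admissibility is preserved under composition with an embedding of $E^n$.

We first modify each $F_k$, away from $w_k$, into an admissible map on a connected domain that has a noncritical point $b_k\neq w_k$ with value in $\Omega$. If $F_k$ has a noncritical point, add a small nonnegative bump function times $\mathbf 1$, supported among the noncritical points.

Otherwise take a closed ball $B$, with center $c$, inside the region given by (ii) and not containing $w_k$. Take $v\ne0$ with $DF_k\,v\ge0$ on $B$. Delete from $W_k$ the hemisphere $\{x\in\partial B:v'(x-c)\ge0\}$, and add $\theta(v'(x-c))\mathbf 1$ in the interior of $B$. The new domain is connected and the new map is smooth. Where the added term is zero, the value and Jacobian are unchanged. Elsewhere the value lies in $\Omega$ and the derivative along $v$ is positive.

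Composing with embeddings from (H), we obtain admissible maps $G_k$ on $E^n$ with value $y_k$ and Jacobian $A_k$ at $ke_1+e_2$, and with a noncritical point at $ke_1$ whose value is in $\Omega$. Choose $v_k$ with $DG_k(ke_1)v_k>0$ and with nonzero second coordinate, of sign $s_k$. Choose $0<r<1/8$ so that

$$DG_k(te_1)v_k>0,\qquad G_k(te_1)\in\Omega\qquad\text{for }|t-k|\le3r.$$

Take smooth functions $\chi_k(t),\psi_k(t)$ with values in $[0,1]$ such that

* $\chi_k=1$ for $|t-k|\le2r$, and $\chi_k=0$ for $|t-k|\ge3r$;
* $\psi_k=1$ for $2r\le|t-k|\le3r$, and $\psi_k=0$ unless $r<|t-k|<4r$.

Fix $y_*\in\Omega$. Writing $t=e_1'x$, define

$$G(x)=\sum_k\chi_k(t)G_k(x)+\Big(1-\sum_k\chi_k(t)\Big)(y_*+t\mathbf 1)+M(e_2'x)\sum_ks_k\psi_k(t)\mathbf 1 .$$

On the segment $J=\{te_1:1\le t\le K\}$ the values of $G$ lie in $\Omega$. For large $M$, every point of $J$ is noncritical. Indeed, all components of $G$ have positive derivative along $v_k$ if $|t-k|\le2r$, along $s_ke_2$ if $2r\le|t-k|\le3r$, and along $e_1$ at the remaining points.

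Thus $G$ is admissible on a convex neighborhood of $J$. It is also admissible on each strip $|t-k|<r$, where it equals $G_k$. The union of these sets is connected. By (H), embed $E^n$ in it by a map $\varphi$ with $\varphi(x_k)=ke_1+e_2$ and $D\varphi(x_k)=I$. Then $G\circ\varphi$ is an interpolant. ∎

**THEOREM 2.2.** *Let $n\ge2$. Suppose that $m\le n$, or that none of the $A_k$ is spanning. Then the data have a $C^\infty$ interpolant on $E^n$ if and only if they satisfy (1.4) and (1.5).*

*Proof.* Only sufficiency remains to be shown. There is $r>0$ such that, for all $j,k$,

$$\lambda'(y_j+A_jx)\ge\lambda'y_k\qquad\text{for }\lambda\in\Lambda_k,\ |x|<r. \tag{2.1}$$

It is enough to check this at the finitely many vertices of $\Lambda_k$. At each of them either (1.4) is strict, or $A_j'\lambda=0$ by (1.5).

So the affine *patches* $y_j+A_jx$, $|x|<r$, are compatible. If no $A_k$ is spanning, Lemma 2.1 finishes the proof. This covers $m<n$.

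Now let $m=n$. Then $A_k$ is spanning exactly when $\Lambda_k$ is a single point $\lambda_k$ in the relative interior of $\Delta$. Otherwise every vertex of $\Lambda_k$ is on the relative boundary of $\Delta$. We claim that

$$\lambda_k'y_j>\lambda_k'y_k\qquad\text{if $A_k$ is spanning and $A_j$ is not.} \tag{2.2}$$

If equality held, $\lambda_k$ would lie in $\Lambda_j$ by (1.5), and hence in the relative interior of $\Lambda_j$. The function $\lambda'(y_k-y_j)$ is nonnegative on $\Lambda_j$ and zero at $\lambda_k$, so it would vanish on $\Lambda_j$. Then (1.5) would give $\Lambda_j=\{\lambda_k\}$, a contradiction.

We keep the nonspanning patches and replace the others. Write a vector of $E^{n+1}$ as

$$[z,h]=(h,\,h-z^1,\dots,h-z^n)',\qquad z=(z^1,\dots,z^n)'\in E^n,$$

and put $y_k=[z_k,h_k]$. Identify $\lambda\in\Delta$ with the vector $\xi$ of its last $n$ coordinates, which ranges over a simplex $T\subset E^n$. Then $\lambda'[z,h]=h-\xi'z$.

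For each $k$ and each vertex $\xi$ of $\Lambda_k$, form the affine function $h_k+\xi'(z-z_k)$. Add $n+1$ affine functions whose slopes are the vertices of $T$, placed so low that their graphs lie below all the patches. Call one of these functions *inner* if its slope is interior to $T$, and *outer* otherwise. The inner functions are the functions $a_k$ arising from spanning $A_k$.

Let $q_0$ be the maximum of all these functions. By (2.1), every point $[z,h]$ of every patch satisfies $h\ge q_0(z)$. A spanning patch is an open piece of the graph of $a_k$, so $q_0=a_k$ near $z_k$. By (2.2), after reducing $r$ there is $\gamma>0$ such that

$$h\ge\max\{a(z)+\gamma,\ b(z)\} \tag{2.3}$$

on all nonspanning patches, for every inner function $a$ and every function $b$ in the list.

Identify repeated functions, and discard those that are nowhere the unique maximum. This changes neither $q_0$ nor the inner functions. No three of the remaining functions agree on a hyperplane, since the middle one would have been discarded. A generic ray from $z_k$ therefore meets only isolated ties for the maximum, each between two functions. Far along the ray no inner function is maximal, because some vertex of $T$ gives a larger slope.

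For each spanning $A_k$, follow such a ray and stop just after an outer function first becomes the unique maximum. This gives a segment $I_k$. Near each of its points $q_0=\max\{a,b\}$ for some $a,b$ in the list with $a$ inner.

Let $q$ be the convolution of $q_0$ with a nonnegative even mollifier of small support. Then $q$ is smooth and convex, and $q\ge q_0$. It equals $a_k$ near $z_k$, and equals an outer function near the other end of $I_k$. On a thin convex neighborhood $W_k$ of $I_k$, it agrees locally with the mollification $q_{ab}$ of one of the above maxima. If the support is small enough, then

$$q_{ab}\le\max\{a+\gamma,b\}\quad\text{on }E^n, \tag{2.4}$$

because $q_{ab}=b$ where $b\ge a+\gamma/2$, while $q_{ab}\le\max\{a,b\}+\gamma/2$ everywhere.

Put $F_k(z)=[z,q(z)]$ on $W_k$. Its only possible multiplier at $z$ is $\xi=\nabla q(z)$. For this multiplier, compatibility requires that all values lie on or above the tangent plane of $q$ at $z$. That holds for values of the new maps by convexity, and for the nonspanning patches by (2.3), (2.4) and the convexity of $q_{ab}$. For the multipliers of the nonspanning patches, compatibility follows from (2.1) and $q\ge q_0$.

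Finally, $F_k(z_k)=y_k$, and both $DF_k(z_k)$ and $A_k$ are injective with range $\lambda_k^\perp$. This gives (i). Near the other end of $I_k$, the map $F_k$ is affine and its multiplier is on the boundary of $\Delta$. This gives (ii), and Lemma 2.1 applies. ∎

Note that (1.4) and (1.5) can be checked in polynomial time for rational data. For each pair $j,k$, minimize $\lambda'(y_j-y_k)$ over $\Lambda_k$. If the minimum is zero, $2n$ further linear programs decide whether $A_j'\lambda$ vanishes on the optimal face.

The hypothesis $n\ge2$ is needed. On the line, prescribe the values $0,-1$ at the points $0,1$, with slope $1$ at both. Conditions (1.4) and (1.5) are vacuous, but every differentiable function fitting these data has a stationary point that is not minimal.

## 3. EXISTENCE OF AN INTERPOLANT WHEN $m>n$

For $m=n$, a spanning Jacobian has one multiplier, and the preceding proof moves it to the boundary of $\Delta$. For $m=n+1$ the multipliers form a chord of $\Delta$. We show that other data points can trap this chord.

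Let $m=n+1$, $N=n+1$ and $1\le d\le n-1$. Write

$$\lambda=(\alpha,\beta,\xi_1,\dots,\xi_n)',\qquad \xi_0=\alpha+\beta,$$

$$z=(N\xi_0-1,\dots,N\xi_{d-1}-1)',\qquad \zeta=(N\xi_d-1,\dots,N\xi_{n-1}-1)'.$$

Then $z,\zeta,\alpha-\beta$ are affine coordinates on $\Delta$. We specify a value $y$ by the affine function $\lambda'y$ on $\Delta$, and a Jacobian $A$ by the affine map $A'\lambda$. Any affine function, and any affine map into $E^n$, can be specified in this way.

Choose

* a number $0<\delta\le1$, and put $\kappa=\delta/N$;
* a finite set $\Pi\subset E^d$, and put $P=\{z:p'z\le1\text{ for all }p\in\Pi\}$;
* a finite set $V\subset E^d$ of vectors with $0<\|v\|_1<1/4$, no two on the same ray from $0$.

Let $H$ consist of the affine functions

$$1-p'z\quad(p\in\Pi),\qquad 4N\xi_i-3\quad(i=0,\dots,n).$$

Choose $M>0$ so that $h+M/(4N)>0$ on $\Delta$ for all $h\in H$. The data $\mathcal D(\Pi,V)$ consist of the following entries, placed at arbitrary distinct points.

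| Entry | $\lambda'y$ | $A'\lambda$ | Multipliers |
|---|---|---|---|
| the *center* | $0$ | $(z,\zeta)$ | $z=0,\ \zeta=0$ |
| one *pin* for each $v\in V$ | $\kappa(v'v-2v'z)$ | $(z-v,\ \alpha-\beta,\ 0,\dots,0)$ | $z=v,\ \alpha=\beta$ |
| two *walls* for each $h\in H$ | $h+M\alpha$ and $h+M\beta$ | $e_1$ | none |

**THEOREM 3.1.** (a) *The data $\mathcal D(\Pi,V)$ are strict.*

(b) *If $(1+\delta)P\subset\operatorname{conv}V$, they have no $C^1$ interpolant on any connected open set.*

(c) *Suppose some $u\notin\operatorname{conv}(V\cup\{0\})$ satisfies $\|u\|_1<1/4$ and $p'u<1$ for all $p\in\Pi$, and is not a positive multiple of an element of $V$. Then they have a $C^\infty$ interpolant on $E^n$.*

*Proof.* (a) At a multiplier of the center, every $h$ equals $1$, so all pins and walls have positive values. The value of the pin $v$ is $\kappa(|z-v|^2-|z|^2)$. At its own multipliers this is negative and smaller than the value of any other pin. There also $\alpha=\beta>1/(4N)$, so the walls are positive.

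(b) Suppose $F$ is a $C^1$ interpolant on a connected open set $C$. Write $\Lambda(x)=\Lambda(DF(x))$ and

$$\sigma(\lambda)=\inf_{x\in C}\lambda'F(x).$$

The function $\sigma$ is concave, and by (1.3) it equals $\lambda'F(x)$ on $\Lambda(x)$. The center and the walls give

$$\sigma\le0,\qquad \sigma\le h+M\alpha,\qquad \sigma\le h+M\beta\qquad(h\in H). \tag{3.1}$$

Let $Q=\{\lambda\in\Delta:h(\lambda)\ge-\delta\text{ for all }h\in H\}$. On $Q$ we have $z\in\operatorname{conv}V$ and $\xi_i\ge1/(2N)$ for $i=0,\dots,n$.

A point of $Q$ with $\alpha=\beta$ is a convex combination of multipliers of pins. Indeed, write its coordinate $z$ as a convex combination of elements of $V$, and take for each pin the multiplier with the same ratios $\xi_d:\dots:\xi_n$. Since $\sigma=-\kappa|v|^2$ at the multipliers of the pin $v$, concavity gives

$$\sigma\ge-\kappa/16\quad\text{on }Q\cap\{\alpha=\beta\}. \tag{3.2}$$

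Let $S$ be the set of $x\in C$ for which $\Lambda(x)$ meets both $Q\cap\{\alpha=0\}$ and $Q\cap\{\beta=0\}$. It contains the center, and it is closed in $C$ by compactness of $Q$. We show that it is open.

Let $x\in S$. By convexity, $\Lambda(x)$ contains a point $c\in Q$ with $\alpha=\beta$. All coordinates of $c$ are at least $\rho=1/(4N)$. Hence, for any $\lambda\in\Lambda(x)$, the point $\mu=(c-\rho\lambda)/(1-\rho)$ also lies in $\Lambda(x)$. Thus

$$\begin{aligned}
-\kappa/16&\le\sigma(c)&&\text{by (3.2)},\\
&=\rho\,\sigma(\lambda)+(1-\rho)\,\sigma(\mu)&&\text{since $\sigma$ is affine on }\Lambda(x),\\
&\le\rho\,\sigma(\lambda)&&\text{by (3.1)}.
\end{aligned}$$

So $\sigma\ge-\delta/4$ on $\Lambda(x)$. By (3.1), every point of $\Lambda(x)$ with $\alpha=0$ satisfies

$$h\ge-\delta/4\quad\text{for all }h\in H. \tag{3.3}$$

In particular, it lies in the relative interior of the facet $\alpha=0$ of $\Delta$.

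Consider the $n$ equations $DF(x)'\lambda=0$ on the affine hull of this facet, which has dimension $n$. Their solution set is an affine subspace that meets the facet and misses its relative boundary. It is therefore a single point, and the system is nonsingular. Its solution varies continuously with $x$, and by (3.3) it remains in $Q$ for nearby $x$. The same argument applies to $\beta=0$, so $S$ is open.

It follows that $S=C$. This is impossible, since the walls have no multipliers.

(c) Choose $\ell\in E^d$ and $c>0$ with $\ell'v<c<\ell'u$ for all $v\in V$. For $w\in E^d$ put

$$s(w)=\kappa|w|^2+\Gamma\theta(\ell'w-c)+\Gamma\theta(-w_1-\tfrac14),$$

where $\Gamma>0$ is so large that $h>-\Gamma\min\{\theta(\ell'u-c),\theta(1/4)\}$ on $\Delta$ for all $h\in H$. The Hessian of $s$ is positive definite, and $s=\kappa|w|^2$ near $V\cup\{0\}$.

Define maps of $(w,\omega)\in E^d\times E^{n-d}$ by

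$$\begin{aligned}
\lambda'F_0(w,\omega)&=-s(w)-\nabla s(w)'(z-w)+\omega'\zeta,\\
\lambda'F_v(w,\omega)&=-s(w)-\nabla s(w)'(z-w)+\omega_1(\alpha-\beta),\qquad v\in V.
\end{aligned}$$

The gradient with respect to $w$ is $-\nabla^2s(w)(z-w)$. Hence these maps satisfy condition (i) of Lemma 2.1 for the center and the pins, at $(0,0)$ and $(v,0)$ respectively.

A multiplier at $(w,\omega)$ has $z=w$. It also has $\zeta=0$ in the case of $F_0$, and $\alpha=\beta$ in the case of $F_v$. It therefore gives the value $-s(w)$. By strict convexity,

$$-s(\tilde w)-\nabla s(\tilde w)'(w-\tilde w)>-s(w)\qquad\text{for }\tilde w\ne w. \tag{3.4}$$

So each of these maps is invex.

Consider $F_0$ on $I_0=\{(tu,0):0\le t\le R\}$, and $F_v$ on $I_v=\{(tv,0):1\le t\le R\}$. Since $z$ is bounded on $\Delta$, the far ends are noncritical for large $R$. The segments are disjoint, so by (3.4) the compatibility inequalities between different segments are strict.

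The inequalities against the values of the walls are also strict. There are three cases.

* On $I_0$ with $t\le1$, every $h$ is positive at the multipliers, while $-s\le0$.
* On $I_v$ with $w_1\ge-1/2$, the multipliers have $\alpha=\beta\ge1/(4N)$, so the walls are again positive.
* At all remaining points of the segments, $h>-s(w)$ by the choice of $\Gamma$.

The multiplier sets have closed graph and lie in the compact set $\Delta$. Hence these strict inequalities persist on thin neighborhoods of the segments and on small affine patches through the walls. The latter patches are noncritical. Lemma 2.1 now gives the interpolant. ∎

Consider the example $d=1$, $\delta=1$, $\Pi=\{\pm10\}$, $V=\{\pm1/5\}$. Here $2P=\operatorname{conv}V$, so (b) applies. Repeating the data of the last function gives examples with any larger $m$, since a subfamily of an invex family is invex. We have proved the following.

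**COROLLARY 3.2.** *For every $m>n\ge2$ there are strict data at $2n+9$ points that have no $C^1$ interpolant on any connected open set.*

Note that one dummy variable removes the obstruction. If the data are placed in $E^{n+1}$ and a zero column is appended to each $A_k$, no Jacobian is spanning. Theorem 2.2 then applies for every $m$.

## 4. DUALITY

We now ask what a sample reveals about the optimal value of (1.1). Suppose the data have a $C^\infty$ interpolant on $E^n$. Let $B$ be the infimum of the optimal values of (1.1) over all such interpolants, an infeasible program having value $+\infty$. Thus $B$ is the best lower bound that the sample and invexity together justify.

The best value of the dual program of [1] at the sampled points is

$$B_0=\sup\{\lambda'y_k/\lambda_0:\ 1\le k\le K,\ \lambda\in\Lambda_k,\ \lambda_0>0\},$$

where $\lambda_0$ is the coefficient of $f_0$ and $\sup\emptyset=-\infty$. By (1.3), $B\ge B_0$. We assume that

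$$\lambda'y_k<0\quad\text{whenever }\lambda\in\Lambda_k\text{ and }\lambda_0=0. \tag{4.1}$$

By (1.4), this holds if some sampled point is strictly feasible.

**THEOREM 4.1.** *For data that have a $C^\infty$ interpolant on $E^n$ and satisfy (4.1), we have $B=B_0$ if $n\ge2$ and $m\le n$. For every $n\ge3$ there are such data with $m=n+1$ and $B>B_0$.*

*Proof.* Let $m\le n$ and $t>B_0$. Add a point with value $(t,0,\dots,0)'$ and all gradients equal to $e_1$. It has no multipliers, and $\lambda_0t>\lambda'y_k$ for all $\lambda\in\Lambda_k$. So (1.4) and (1.5) persist. Theorem 2.2 gives an interpolant with a feasible point of value $t$, whence $B\le t$.

For the second assertion take $d=2$, $\delta=1$, $V=\{\pm e_1/5,\pm e_2/5\}$ and $P=\{\|z\|_1\le1/10\}$. By Theorem 3.1(b), $\mathcal D(\Pi,V)$ has no smooth interpolant on $E^n$. With the same $M$, the data $\mathcal D(\emptyset,V)$ have one, by (c) with $u=(1/9,1/9)'$. Add the missing walls one at a time. We reach data $\mathcal D_1$ that have a smooth interpolant, but cease to have one when a further wall, of value $y$, is added.

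No smooth interpolant $F$ of $\mathcal D_1$ takes a value smaller than $y$ in every component. Otherwise, copies of $F$, one for each point of $\mathcal D_1$, would be compatible with a small affine patch through the new wall. Each copy has a noncritical point, since $\mathcal D_1$ contains walls. Lemma 2.1 would then interpolate the enlarged data.

By strictness, choose $\gamma>0$ with $\lambda'(y-\gamma\mathbf 1)>\lambda'y_k$ for all points of $\mathcal D_1$ and all $\lambda\in\Lambda_k$. Subtract $y-\gamma\mathbf 1$ from every value in $\mathcal D_1$. The resulting data satisfy (4.1) and have $B_0\le0$. None of their smooth interpolants takes a value smaller than $\gamma\mathbf 1$ in every component. Hence $f_0\ge\gamma$ at every feasible point, and $B\ge\gamma$. ∎

## 5. LIMITS TO FURTHER GENERALIZATION

Conditions (1.4) and (1.5) involve two points at a time. One might try to cover $m>n$ by examining larger subsets.

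**THEOREM 5.1.** *Let $m>n\ge3$. For every $k$ there are strict data with no $C^1$ interpolant on $E^n$, although every subset of at most $k$ points has a $C^\infty$ interpolant on $E^n$.*

*Proof.* We may assume $k\ge3$ and, by repeating a function, $m=n+1$. Take $d=2$, and choose $r$ with $\frac18\cos(\pi/k)<r<\frac18$. Let $P$ be a polygon containing the disk of radius $r$ about $0$ and contained in the open disk of radius $1/8$. Choose $\delta$ and a finite subset $V$ of the circle of radius $1/8$ so that $(1+\delta)P\subset\operatorname{conv}V$. By Theorem 3.1(b), $\mathcal D(\Pi,V)$ has no $C^1$ interpolant on $E^n$.

A subset of at most $k$ points is contained in some $\mathcal D(\Pi,V_1)$, where $V_1\subset V$ has at most $k$ elements. These leave a gap of angle at least $2\pi/k$ on the circle. So there is a unit vector $\nu$ with $\nu'v\le\frac18\cos(\pi/k)$ for all $v\in V_1$. Theorem 3.1(c) applies with $u=t\nu$, where $\frac18\cos(\pi/k)<t<r$. ∎

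Theorem 3.1 also ties interpolation to the containment of one polyhedron in another. Hardness of that problem is due to Freund and Orlin [11]; see also [12] on norm maximization. We give a direct reduction of this kind, because a gap between the two cases is needed.

**THEOREM 5.2.** *For rational data with $n\ge2$, the dimension being part of the input, the existence of a $C^1$ interpolant on $E^n$ is decidable in polynomial time if $m\le n$. It is NP-hard if $m=n+1$, even for strict data. The same statements hold for $C^\infty$ interpolants.*

*Proof.* The first assertion follows from Theorem 2.2 and the note after it.

For the second, take an instance of 3-satisfiability [13] in $d\ge3$ variables, with three distinct variables in each clause. Represent truth values by $\pm1$. To each clause attach the linear form $c(t)=\pm t_i\pm t_j\pm t_k$, with the signs of its literals. A sign vector gives $c=-3$ if it violates the clause, and $c\ge-1$ otherwise.

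Put $n=d+1$, $\delta=1/(2d)$, and

$$P=\Big\{\frac{t}{4d}:\ t\in[-1,1]^d,\ c(t)\ge-2\text{ for every clause}\Big\},$$

$$V=\Big\{\pm\frac{d-1/2}{4d}\,e_i:\ i=1,\dots,d\Big\}.$$

Let $\Pi$ be given by the inequalities defining $P$. The data $\mathcal D(\Pi,V)$ are rational and strict, and can be written down in polynomial time.

If a sign vector $s$ satisfies the formula, put $u=(1-\frac1{4d})\frac{s}{4d}$. It satisfies all the inequalities of $P$ strictly, lies on no coordinate axis, and has

$$\frac{d-1/2}{4d}<\|u\|_1=\frac{d-1/4}{4d}<\frac14 .$$

By Theorem 3.1(c), there is a $C^\infty$ interpolant.

Suppose instead that the formula is unsatisfiable, and let $t/(4d)\in P$. Let $s$ be a sign vector with $s_it_i=|t_i|$ for all $i$. Some clause has $c(s)=-3$, while $c(t)\ge-2$. Therefore

$$\|t\|_1=d-\|s-t\|_1\le d-1.$$

Since $(1+\delta)(d-1)<d-1/2$, we obtain $(1+\delta)P\subset\operatorname{conv}V$. By Theorem 3.1(b), there is no $C^1$ interpolant on $E^n$. ∎

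*Comment.* As in [1], no regularity is required of the kernel and no growth condition is placed on the functions. The negative results are stronger for this freedom, but Theorem 2.2 gives neither coercivity nor bounds on derivatives. We have not determined whether Theorem 3.1(b) holds for merely differentiable interpolants, or whether Theorem 5.1 holds for $n=2$.

## REFERENCES

1. M. A. HANSON, On sufficiency of the Kuhn–Tucker conditions, *J. Math. Anal. Appl.* 80 (1981), 545–550.
2. B. D. CRAVEN, Invex functions and constrained local minima, *Bull. Austral. Math. Soc.* 24 (1981), 357–366.
3. A. BEN-ISRAEL AND B. MOND, What is invexity?, *J. Austral. Math. Soc. Ser. B* 28 (1986), 1–9.
4. J. E. MARTÍNEZ-LEGAZ, What is invexity with respect to the same $\eta$?, *Taiwanese J. Math.* 13 (2009), 753–755.
5. A. NISHIOKA, Revisiting invex functions: Explicit kernel constructions and characterizations, arXiv:2510.05523.
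6. S. N. AFRIAT, The construction of utility functions from expenditure data, *Internat. Econom. Rev.* 8 (1967), 67–77.
7. A. B. TAYLOR, J. M. HENDRICKX, AND F. GLINEUR, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Programming* 161 (2017), 307–345.
8. D. AZAGRA AND C. MUDARRA, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, *Proc. London Math. Soc.* 114 (2017), 133–158.
9. A. PHILLIPS, Submersions of open manifolds, *Topology* 6 (1967), 171–206.
10. J. W. MILNOR, "Topology from the Differentiable Viewpoint," Sect. 4, Univ. Press of Virginia, Charlottesville, 1965.
11. R. M. FREUND AND J. B. ORLIN, On the complexity of four polyhedral set containment problems, *Math. Programming* 33 (1985), 139–145.
12. O. L. MANGASARIAN AND T.-H. SHIAU, A variable-complexity norm maximization problem, *SIAM J. Algebraic Discrete Methods* 7 (1986), 455–461.
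13. M. R. GAREY AND D. S. JOHNSON, "Computers and Intractability," Freeman, San Francisco, 1979.
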